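# Training Gaussian SVMs with a Constant Number of General Basis Vectors: An exp(Õ(√(C/ε))) Algorithm and an ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of training a Gaussian-kernel SVM whose rule may use a constant number k of basis vectors, placed anywhere in input space. First, for regularization parameter C ≥ 1, we show how to come within ε of the globally optimal normalized objective in time exp(Õ(√(C/ε))) times a polynomial in the input size. No assumption is made on the data, the bandwidth or the coefficients. Second, under the Exponential Time Hypothesis, the square root is optimal for every k ≥ 2 and every fixed C ≥ 40. The lower bound holds even if the algorithm may use any constant number of basis vectors and only has to compete with the best two. It therefore limits the guarantees that can be proved for Cutting-Plane Subspace Pursuit and for any other efficient method of constructing basis vectors.

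## 1 Introduction

The prediction cost of a kernel SVM is proportional to its number of support vectors, which typically grows linearly with the sample size [3]. Joachims and Yu [1] showed experimentally that far fewer vectors suffice when they need not belong to the training set. Their Cutting-Plane Subspace Pursuit (CPSP) algorithm builds up to k_max such *general basis vectors* in O(k_max + C/ε) iterations. Its quality guarantee, however, depends on a projection error that is known only after training. This leaves two questions open. Can an efficient method be guaranteed to compete with the best rule of a given small size? If not, how much time does such a guarantee cost?

We answer both questions for the Gaussian kernel and a constant budget k ≥ 2. For every constant k, we give an algorithm that returns k basis vectors whose objective is within ε of the best possible with k. Its running time is a polynomial times exp(Õ(√(C/ε))) (Theorem 1). We then construct training sets showing that, under the Exponential Time Hypothesis (ETH) and for C ≥ 40, the exponent 1/2 cannot be lowered, however large a constant number of vectors is returned (Theorems 2 and 3). Unless NP has quasi-polynomial-time algorithms, a polynomial-time method cannot match the best two basis vectors even with 2^{(log(1/ε))^{1−δ}} of its own (Theorem 4). All results concern the worst-case training objective, which is also the quantity bounded in [1].

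## 2 Related Work

Guarantees on sparsity have mostly been proved for basis vectors from the training set. Stochastic subgradient descent reaches precision ε with Õ(C/ε) of them [5], and Cotter et al. [6] obtain an optimal number of support vectors in terms of the norm of a reference rule. These bounds do not address a smaller, prescribed budget. Backurs et al. [7] prove a conditional near-quadratic lower bound for high-precision training, but for the convex problem without a budget.

General basis vectors are used by reduced-set methods [4], which approximate a trained rule by solving preimage problems to a local optimum. For a single vector and positive weights, the preimage problem asks for the mode of a kernel density estimate. Lee et al. [8] approximate the mode globally in high dimension, in time exponential in 1/ε² up to logarithms. The closest matching upper and lower bounds we know are those of Goel et al. [9] for bounded ReLU networks of constant width. There the running time is exponential in 1/ε², which is optimal under a hypothesis on densest subgraphs. Neither result covers the regularized SVM objective.

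Several of our tools are borrowed. Enumerating a leading eigenspace is a standard device [10], and enumeration of low-dimensional parts also underlies algorithms for the closest product state [11]. Lemma 1 is an analogue for Gaussians of the bound on the order of approximation for border rank [12]. Our reduction uses the usual list decoding of Label Cover together with the fact that nearly diagonal matrices have high rank [13]. The latter has been used for hardness of low-rank matrix completion [14].

The problem we study was posed by Wu et al. [2], who optimize the basis vectors by gradient descent, and CPSP [1] is a faster greedy method for it. We know of no earlier guarantee relative to its global optimum, and of no running-time lower bound for it.

## 3 SVMs with General Basis Vectors

Let (x₁,y₁),…,(xₙ,yₙ) ∈ ℝ^N × {−1,+1} be the training sample. After rescaling the data, the kernel is K(x,x′) = ⟨φ(x),φ(x′)⟩ = exp(−|x−x′|²/2). We write w(x) = ⟨w,φ(x)⟩ and

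$$J(w)=\frac{\|w\|^2}{2C}+L\big(w(x_1),\dots,w(x_n)\big),\qquad L(s)=\frac1n\sum_{i=1}^n\max(0,1-y_is_i).$$

This is the objective of [1] divided by C, so ε has the same meaning here as there. Let S_k be the set of rules w = Σ_{j≤k} β_j φ(b_j) with arbitrary β_j ∈ ℝ and b_j ∈ ℝ^N, and let

$$\mathrm{OPT}_k=\inf_{w\in S_k}J(w).$$

We call Σ|β_j| the *weight* of the expansion. In running times we count arithmetic operations, and we treat exponentials and eigendecompositions as polynomial-time primitives.

### 3.1 Tensor Expansion

The exponential series gives the following standard description of a rule [15]. With $T_p=\sum_j\beta_je^{-|b_j|^2/2}b_j^{\otimes p}$ and Frobenius norms on tensors,

$$w(x)=e^{-|x|^2/2}\sum_{p\ge0}\frac{\langle T_p,x^{\otimes p}\rangle}{p!},\qquad \|w\|^2=\sum_{p\ge0}\frac{\|T_p\|^2}{p!}.\tag{1}$$

We also use ‖φ(x)−φ(x′)‖ ≤ |x−x′|, and the bound

$$|J(w)-J(w')|\le3\|w-w'\|\quad\text{if } C\ge1\text{ and }\|w\|,\|w'\|\le2\sqrt C.\tag{2}$$

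### 3.2 Bounding the Coefficients

Basis vectors can merge while their coefficients diverge, so the norm of a rule does not bound its weight. The next lemma shows that polynomial weight is nevertheless enough. Until Section 6, constants may depend on k, but on nothing else.

**Lemma 1.** *There is a constant c_k such that, for every w ∈ S_k and 0 < δ ≤ 1/2, some w′ ∈ S_k of weight at most δ^{−c_k}‖w‖ satisfies ‖w−w′‖ ≤ δ‖w‖.*

*Proof.* First suppose that all basis vectors lie in a ball of radius ρ ≥ 1. We claim that there is a w′, with no more basis vectors than w and all of them in the same ball, such that

$$\|w-w'\|\le e^{-\rho^2}\|w\|,\qquad \text{weight}(w')\le e^{c\rho^2}\|w\|.\tag{3}$$

Translate the center of the ball to 0 and identify the span of the basis vectors with ℝ^d, d ≤ k. Scale w so that ‖w‖² = 1/(2k)!.

For γ ∈ ℝ^k and u₁,…,u_k in the unit ball of ℝ^d, put $\mu(\gamma,u)=(\sum_j\gamma_ju_j^{\otimes p})_{0\le p<2k}$. Let Z be the set of all such tuples of norm at most 1. Let A(t) be the infimum of all A such that every point of Z is within 1/t of some μ(γ,u) with |γ|₁ ≤ A. The function A(t) is nondecreasing, and it is finite because Z is totally bounded. By the Tarski–Seidenberg theorem it is semialgebraic. A semialgebraic function on a half-line grows at most polynomially [16, Sec. 2.6], so A(t) < t^{c′} for all t ≥ 2 and some c′.

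By (1), the tuple (T_p/ρ^p)_{p<2k} lies in Z. Hence there is a w′ of weight at most e^{ρ²/2}t^{c′}, with basis vectors in the ball, whose tensors satisfy ‖T_p−T′_p‖ ≤ ρ^p/t for p < 2k.

For a unit vector z, the sequence $a_p=\langle T_p-T'_p,z^{\otimes p}\rangle/\rho^p$ is a linear combination of 2k geometric sequences with ratios in [−1,1]. It obeys a linear recurrence of order 2k whose coefficients have absolute sum at most 4^k. Thus |a_p| ≤ 4^{kp}/t for all p. By polarization, each of the at most k^p entries of T_p−T′_p is bounded by (e4^kρ)^p/t. Now (1) gives ‖w−w′‖ ≤ e^{O(ρ²)}/t, and a suitable t = e^{O(ρ²)} proves (3).

In the general case, let Γ be a large constant and ρ_l = Γ^l √(ln(4k/δ)). For some l ≤ k², no distance between two basis vectors lies in (ρ_l, ρ_{l+1}]. With ρ = ρ_l, being at distance at most ρ is then an equivalence relation. Split w = Σ_a w_a by classes, and apply (3) to each class in a ball centered at one of its members.

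These balls are at least (Γ−2)ρ apart. For large Γ and a ≠ b, this gives |⟨w′_a,w′_b⟩| ≤ e^{−ρ²}‖w_a‖‖w_b‖, and hence

$$|\langle w_a,w_b\rangle|\le4e^{-\rho^2}\|w_a\|\|w_b\|\le\tfrac1{2k}\|w_a\|\|w_b\|.$$

It follows that Σ‖w_a‖² ≤ 2‖w‖², so Σ‖w_a‖ ≤ √(2k)‖w‖. Summing (3) over the classes finishes the proof. □

Assume C ≥ 1 and ε ≤ 1/2. We set

$$\epsilon'=\frac{\epsilon}{100},\qquad A=\sqrt{2C}\,\Big(\frac{5\sqrt C}{\epsilon'}\Big)^{c_k},\qquad A^2e^{-R^2/2}=\frac{\epsilon'}2,$$

where the last equation defines R. Then A is polynomial in C/ε, and R² = O(log(C/ε)).

**Lemma 2.** *Some w ∈ S_k of weight at most A has J(w) ≤ OPT_k + 3ε′ and has every basis vector within distance kR of a training vector.*

*Proof.* Since J(0) = 1, we can start with a rule whose objective is at most min(1, OPT_k + ε′). Its norm is at most √(2C). Lemma 1 with δ = ε′/(5√C), together with (2), reduces its weight to A at a cost of at most ε′.

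Consider the distances from the basis vectors to the training set. One of the intervals (lR,(l+1)R], 0 ≤ l ≤ k, contains none of them. Delete the basis vectors beyond that interval. They are more than R away from all training vectors and from all remaining basis vectors. The loss therefore rises by at most Ae^{−R²/2} and the regularizer by at most A²e^{−R²/2}, which is at most ε′ in total. □

## 4 Enumerate and Contract

How much of a basis vector has to be found by exhaustive search? After the H principal directions of the nearby data are removed, every remaining direction has second moment Õ(1/H). A rule in S_k involves at most k of these directions. The part of the rule that is linear in them can be optimized by convex programming. If the nonlinear part has norm λ, it changes the loss by only Õ(λ/H), while it adds λ²/(2C) to the regularizer. Its net benefit is at most Õ(C/H²), which suggests taking H ≈ √(C/ε).

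We cannot simply discard the nonlinear part, because the result would not lie in S_k. Instead, we freeze it at its previous value while we optimize the linear part. Section 5 shows that the regularizer makes this iteration converge. Algorithm 1 gives the procedure, and the next two subsections define its components.

---

**Algorithm 1** Enumerate and Contract

1. Input: training sample, C, ε, k
2. **for** each k-tuple a₁,…,a_k of training vectors **do**
3. &emsp;compute the index set I and the subspace V (Section 4.1)
4. &emsp;**for** each grid point (β_j, h_j, t_j)_{j≤k} **do**
5. &emsp;&emsp;B₀ ← 0
6. &emsp;&emsp;**for** r = 1,…,T, where T = ⌈log₂(1/ε′)⌉ + 1, **do**
7. &emsp;&emsp;&emsp;B_r ← a contraction minimizing L(ℓ(B) + g(B_{r−1})) to within ε′ (Section 4.2)
8. &emsp;&emsp;record the rule w_{B_T}
9. **return** the recorded rule with the smallest J

---

### 4.1 Constructing the Subspace and the Grid

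Let I index the training vectors within distance (k+1)R of some a_j. For i ∈ I, let x̄_i be the component of x_i orthogonal to a₁,…,a_k, so that |x̄_i| ≤ (k+1)R. Put

$$H=\Big\lceil2\sqrt k\,(k+1)^2R^2\sqrt{C/\epsilon'}\Big\rceil,\qquad\sigma=\frac{(k+1)^2R^2}{H}.$$

Let V be spanned by a₁,…,a_k and the H leading eigenvectors of $\frac1n\sum_{i\in I}\bar x_i\bar x_i^{\top}$ (all of them if N < H). Write x_i = v_i + z_i with v_i ∈ V and z_i ∈ V^⊥. The matrix has trace at most σH, so

$$\frac1n\sum_{i\in I}z_iz_i^{\top}\preceq\sigma\,\mathrm{Id}.\tag{4}$$

Let k₀ = min(k, dim V^⊥). The grid consists of all β ∈ ℝ^k, h_j ∈ V and t_j ∈ ℝ^{k₀} with

$$|\beta|_1\le A,\qquad|h_j-a_j|^2+|t_j|^2\le k^2R^2,$$

for which the coordinates of β, h_j−a_j and t_j are multiples of ζ = ε′/(3k + 3A√(H+2k)). Coordinates in V refer to a fixed orthonormal basis.

### 4.2 Optimizing outside the Subspace

A *contraction* is a linear map B: ℝ^{k₀} → V^⊥ of operator norm at most 1. For a fixed grid point, it defines the rule

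$$w_B=\sum_{j=1}^k\beta_j\,e^{(|Bt_j|^2-|t_j|^2)/2}\,\phi(h_j+Bt_j)\in S_k.$$

Put $W_p=\frac1{\sqrt{p!}}\sum_j\beta_je^{-|t_j|^2/2}\,t_j^{\otimes p}\otimes\phi(h_j)$. As in (1),

$$w_B(x_i)=e^{-|z_i|^2/2}\sum_{p\ge0}\frac{\langle W_p,(B^{\top}z_i)^{\otimes p}\otimes\phi(v_i)\rangle}{\sqrt{p!}},\tag{5}$$

$$\|w_B\|^2=\sum_{p\ge0}\big\langle W_p,\big((B^{\top}B)^{\otimes p}\otimes\mathrm{Id}\big)W_p\big\rangle.\tag{6}$$

For i ∈ I, let ℓ_i(B) collect the terms of (5) with p ≤ 1, and let g_i(B) collect those with p ≥ 2. For i ∉ I, set both to zero. The map ℓ is affine, so Line 7 is a convex program.

The rule w_B has weight at most A, and its j-th basis vector is within kR of a_j. Hence |w_B(x_i)| ≤ ε′/2 for i ∉ I, and

$$\tilde J(B):=\frac{\|w_B\|^2}{2C}+L(\ell(B)+g(B))\quad\text{satisfies}\quad|\tilde J(B)-J(w_B)|\le\frac{\epsilon'}2.\tag{7}$$

## 5 Theoretical Analysis

We measure the distance between contractions by its effect on the nonlinear part of the rule. Let W_p(s) denote W_p with the vector s ∈ ℝ^{k₀} inserted in its first slot. Define a positive semidefinite matrix S and a seminorm D by

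$$s^{\top}Ss=\sum_{p\ge2}\|W_p(s)\|^2,\qquad D(\Delta)^2=\operatorname{tr}(\Delta S\Delta^{\top}).$$

Let τ = 2√k σ. Our choice of H gives Cτ² ≤ ε′. The following lemma shows that D controls both the error from freezing g and the norm saved by averaging two contractions.

**Lemma 3.** *Let B° be an isometry, B a contraction, M = (B+B°)/2 and Δ = B−B°. Then*

*(a) (1/n) Σ_i |g_i(B) − g_i(B°)| ≤ τ D(Δ);*

*(b) ‖w_B‖ ≤ ‖w_{B°}‖ and ‖w_M‖² ≤ ‖w_{B°}‖² − D(Δ)²/4.*

*Proof.* (a) Fix i ∈ I and let m_i = max(|Bᵀz_i|, |B°ᵀz_i|) ≤ |z_i|. The tensor W_p is symmetric in its first p slots. Changing one slot at a time, the p-th inner product in (5) changes by at most $p\,m_i^{p-1}\|W_p(\Delta^{\top}z_i)\|$. Since p²/p! ≤ 2/(p−2)!, the Cauchy–Schwarz inequality gives

$$|g_i(B)-g_i(B^\circ)|\le e^{-|z_i|^2/2}\big(2m_i^2e^{m_i^2}\big)^{1/2}\big(z_i^{\top}\Delta S\Delta^{\top}z_i\big)^{1/2}\le\sqrt2\,m_i\big(z_i^{\top}\Delta S\Delta^{\top}z_i\big)^{1/2}.$$

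By (4), we have (1/n)Σ_{i∈I} m_i² ≤ 2kσ and (1/n)Σ_{i∈I} z_iᵀΔSΔᵀz_i ≤ σD(Δ)². A second application of Cauchy–Schwarz proves (a).

(b) The first claim follows from (6), because BᵀB ⪯ Id = B°ᵀB°. By the parallelogram identity, MᵀM ⪯ Id − ΔᵀΔ/4. Hence, for p ≥ 1,

$$(M^{\top}M)^{\otimes p}\preceq(\mathrm{Id}-\Delta^{\top}\Delta/4)\otimes\mathrm{Id}^{\otimes(p-1)}.$$

Substituting this in (6) proves the second claim. □

We can now bound the solution quality and the running time of the algorithm.

**Theorem 1.** *Fix k ≥ 1. For the Gaussian kernel, every training sample, C ≥ 1 and 0 < ε ≤ 1/2, Algorithm 1 returns w ∈ S_k with J(w) ≤ OPT_k + ε in time*

$$n^k\,\mathrm{poly}(n,N)\,\exp\!\Big(O_k\big(\sqrt{C/\epsilon}\,\log^2(C/\epsilon)\big)\Big).$$

*Proof.* Take the rule of Lemma 2, padded with zero terms if necessary. Consider the tuple in which a_j is a training vector within kR of its basis vector b_j. Choose an isometry B° whose range contains the V^⊥-components of all b_j, and write b_j = h_j + B°t_j.

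Rounding β, h_j−a_j and t_j toward zero yields a grid point and moves the rule by at most ε′/3. For this grid point, (2) gives J(w_{B°}) ≤ OPT_k + 4ε′. Every w_B lies in S_k, so (7) implies

$$\tilde J(B)\ge\tilde J(B^\circ)-5\epsilon'\quad\text{for every contraction }B.\tag{8}$$

Let D_r = D(B_r−B°) and L° = L(ℓ(B°)+g(B°)). By Lemma 3(a), replacing g(B_{r−1}) with g(B°) changes the objective of Line 7 by at most τD_{r−1}. Since B° is feasible in Line 7,

$$L(\ell(B_r)+g(B^\circ))\le L^\circ+\epsilon'+2\tau D_{r-1}.\tag{9}$$

Together with Lemma 3, this gives

$$\tilde J(B_r)\le\tilde J(B^\circ)+\epsilon'+2\tau D_{r-1}+\tau D_r.\tag{10}$$

To bound D_r, consider M = (B_r+B°)/2. Convexity of L, inequality (9) and Lemma 3 yield

$$\tilde J(M)\le\tilde J(B^\circ)-\frac{D_r^2}{8C}+\frac{\epsilon'}2+\tau D_{r-1}+\frac{\tau D_r}2.$$

We combine this with (8) and with the inequalities

$$\frac{\tau D_r}2\le\frac{D_r^2}{16C}+C\tau^2,\qquad\tau D_{r-1}\le\frac{D_{r-1}^2}{32C}+8C\tau^2.$$

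For E_r = D_r²/(16C), the result is

$$E_r\le E_{r-1}/2+15\epsilon'.$$

Since D₀ ≤ ‖w_{B°}‖ ≤ 2√C, we have E₀ ≤ 1. For r ≥ T−1 it follows that E_r ≤ 31ε′, and so τD_r ≤ 23ε′. By (10) and (7),

$$J(w_{B_T})\le J(w_{B^\circ})+71\epsilon'\le\mathrm{OPT}_k+\epsilon.$$

For the running time, there are n^k tuples. Each has exp(O(H log(C/ε))) grid points, where H = O(√(C/ε) log(C/ε)). The objective of Line 7 is A-Lipschitz in the Frobenius norm, so O(kA²/ε′²) projected subgradient steps solve it. □

## 6 Hardness Analysis

The lower bounds come from a reduction from Label Cover. An instance is a bipartite graph with m edges and no isolated vertices, a label set [q] with q ≥ 2, and a map π_{uv}: [q] → [q] for each edge uv. A labeling χ satisfies the edge if π_{uv}(χ(u)) = χ(v). The *value* of the instance is the largest fraction of edges satisfied by one labeling. Taking disjoint copies increases m without changing the value.

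Throughout, k′ is the number of basis vectors that a training algorithm is allowed to return.

**How Can a Training Set Encode a Labeling?** We use the loss to force the rule to be close to 1 on all training points. This prescribes the values of its quadratic part on a list of test vectors. That quadratic part has rank at most k′, which will leave at most k′ candidate labels per vertex.

Assume m ≥ 10⁹q¹⁰k′² and 40 ≤ C ≤ m², and set

$$\kappa=\frac1{2800q^5},\qquad\eta=\frac{\kappa C}{(120qm)^2},\qquad\epsilon=\frac{\kappa\eta}4,\qquad M=\Big(\frac{1700qk'}{\kappa}\Big)^2.$$

Then η ≤ 1/2, and

$$\sqrt{C/\epsilon}=240qm/\kappa=O(q^6m).\tag{11}$$

Take mutually orthogonal vectors z₀ and z_{s,a}, one for each vertex s and label a, with |z₀|² = 1/m and |z_{s,a}|² = 1/deg(s). The *tests* of an edge uv are the following vectors.

1. z₀.
2. z₀ − 2z_{s,a}, for s ∈ {u,v} and a ∈ [q].
3. z₀ − 2z_{s,a} − 2z_{s,a′}, for s ∈ {u,v} and a < a′.
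4. z₀ ± d, for $d=z_0-\sum_cz_{v,c}$ and for each $d=z_{v,c}-\sum_{a:\,\pi_{uv}(a)=c}z_{u,a}$ with c ∈ [q].

Each edge has ν = q²+3q+3 ≤ 4q² tests. The squared coefficients of a test z sum to at most 5q, so ẑ = z/√(10q) satisfies |ẑ|² ≤ 1/2.

Make M copies of every pair of an edge and one of its tests. For each copy, take a unit vector f in a new coordinate direction and define

$$x=\hat z+\rho f,\qquad\text{with }\rho>0\text{ chosen so that }|x|^2=1+2\ln(1+\eta)\le2.$$

Add each of the four points ±x, ±f to the training set three times, twice with label +1 and once with label −1. The sample size and the dimension are m·poly(q,k′).

The next theorem shows that the optimal objective values reveal the value of the instance. Let J₀ = 2/3 + e/(2C).

**Theorem 2.** *For this training set and the parameters above, the following hold.*

*(a) If the instance has value 1, then OPT₃ ≤ J₀ + 2ε. If in addition C ≤ m, then OPT₂ ≤ J₀ + 2ε.*

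*(b) If the instance has value less than 1/(2k′²), then OPT_{k′} ≥ J₀ + 4ε.*

*Proof.* If the rule predicts s at a point, the average loss of the three examples at that point is

$$\tfrac13\big(2\max(0,1-s)+\max(0,1+s)\big)\ge\tfrac23+\tfrac13|s-1|,\tag{12}$$

with equality at s = 1.

(a) Let χ satisfy all edges. For r > 0, put

$$b=r\Big(mz_0+\sum_s\deg(s)\,z_{s,\chi(s)}\Big).$$

Then |b|² = 3mr² and ⟨b,z₀⟩ = r. The product ⟨b,z_{s,a}⟩ equals r if χ(s) = a and 0 otherwise. So ⟨b,z⟩ = ±r for every test z.

Choose Λ with Λ(cosh(r/√(10q)) − 1) = η. This implies Λ|b|² ≤ 60qmη. The rule

$$w(x)=e^{(1-|x|^2)/2}\big(1+\Lambda(\cosh\langle b,x\rangle-1)\big)$$

has the basis vectors 0, b and −b, and it equals 1 at every training point. Take r small enough that |b| ≤ 1. By (1),

$$\|w\|^2=e\big(1+\Lambda^2(\cosh|b|^2-1)\big)\le e\big(1+\Lambda^2|b|^4\big).$$

Therefore J(w) ≤ J₀ + 2(60qmη)²/C = J₀ + 2ε.

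If C ≤ m, choose r so that Λ = 1. This is allowed, because then |b|² ≤ 60qmη ≤ 1. The coefficient of φ(0) vanishes, and w ∈ S₂.

(b) Suppose w ∈ S_{k′} has J(w) ≤ J₀ + 4ε = J₀ + κη. We construct a labeling in four steps. Throughout, 𝔼 denotes the average over all mνM copies.

*Step 1: most training points are almost orthogonal to the basis vectors.* Let P be the orthogonal projection onto the span of the basis vectors. For an edge uv, put

$$\omega_{uv}=|Pz_0|^2+\sum_a\big(|Pz_{u,a}|^2+|Pz_{v,a}|^2\big).$$

By Cauchy–Schwarz, |Pẑ|² ≤ ω_{uv}/2 for each test of uv. The vectors √m·z₀ and √(deg s)·z_{s,a} are orthonormal, so Σω_{uv} ≤ tr P ≤ k′. The vectors f are orthonormal as well. Hence

$$\mathbb E|P\hat z|^2\le\frac{k'}{2m},\qquad\mathbb E|Pf|^2\le\frac{k'}{mM},\qquad\mathbb E|Px|^2\le\frac{2k'}m.\tag{13}$$

In the notation of (1), define

$$\alpha=T_0,\quad\lambda^2=\|w\|^2-\alpha^2,\quad Q(\xi,\xi')=\tfrac12\langle T_2,\xi\otimes\xi'\rangle,\quad G(\xi)=e^{|\xi|^2/2}\,\frac{w(\xi)+w(-\xi)}2.$$

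We abbreviate Q(ξ,ξ) to Q(ξ). The form Q has rank at most k′. Every T_p is supported on the range of P, and G contains only the terms of even degree. For |ξ|² ≤ 2, Cauchy–Schwarz in (1) therefore gives

$$|Q(\xi,\xi')|\le\lambda|P\xi||P\xi'|,\qquad|G(\xi)-\alpha|\le\lambda|P\xi|^2,\qquad|G(\xi)-\alpha-Q(\xi)|\le\lambda|P\xi|^4.\tag{14}$$

*Step 2: the objective determines α and bounds λ.* By (12), the triangle inequality and η ≤ 1/2, the loss of w is at least

$$\tfrac23+\tfrac1{10}\,\mathbb E|G(f)-\sqrt e|+\tfrac1{15}\,\mathbb E|G(x)-\sqrt e(1+\eta)|.$$

By (13) and (14), 𝔼|G(f)−√e| ≥ |α−√e| − λk′/(mM). Since C ≥ 40, we have α²/(2C) ≥ e/(2C) − |α−√e|/20. Finally, the choice of M gives

$$\frac{\lambda k'}{10mM}\le\frac{\lambda^2}{4C}+\frac{Ck'^2}{100m^2M^2}\le\frac{\lambda^2}{4C}+\kappa\eta.$$

Substituting these bounds into J(w) ≤ J₀ + κη, we obtain

$$\frac{\lambda^2}{4C}+\frac{|\alpha-\sqrt e|}{20}+\frac{\mathbb E|G(x)-\sqrt e(1+\eta)|}{15}\le2\kappa\eta.$$

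In particular,

$$\lambda\le340qm\eta,\qquad|\alpha-\sqrt e|\le40\kappa\eta,\qquad\mathbb E|G(x)-\sqrt e(1+\eta)|\le30\kappa\eta.\tag{15}$$

*Step 3: half of the edges pass all their tests.* By (13)–(15),

$$\mathbb E|Q(x)-Q(\hat z)|\le\lambda\,\mathbb E\big(3|P\hat z||Pf|+2|Pf|^2\big)\le\frac{5\lambda k'}{m\sqrt M}\le\kappa\eta.$$

So the quantity

$$|Q(x)-Q(\hat z)|+|\alpha-\sqrt e|+|G(x)-\sqrt e(1+\eta)|$$

has mean at most 71κη. By Markov's inequality, it exceeds 284νκη on at most a 1/(4ν) fraction of the copies. Likewise, |Px|² exceeds 8νk′/m on at most a 1/(4ν) fraction. On all remaining copies, the assumption m ≥ 10⁹q¹⁰k′² gives λ|Px|⁴ ≤ κη, and (14) yields

$$|Q(\hat z)-\sqrt e\,\eta|\le285\nu\kappa\eta.$$

This inequality depends only on the test and not on the copy. It therefore fails for at most m/2 pairs of an edge and a test. Put X = Q/(10q√e·η) and θ = 1/(4q³). We conclude that at least half of the edges are *good*, meaning that |X(z)−1| ≤ θ for all their tests z.

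*Step 4: decoding.* Define μ_s(a) = X(z₀,z_{s,a}) and the lists

$$\mathcal L_s=\{a:\ \mu_s(a)\ge1/(4q^2)\}.$$

For any vectors z, z′ and d, bilinearity gives

$$\begin{aligned}
X(z_0-2z)-X(z_0)&=4X(z)-4X(z_0,z),\\
X(z_0-2z-2z')-X(z_0-2z)-X(z_0-2z')+X(z_0)&=8X(z,z'),\\
X(z_0+d)-X(z_0-d)&=4X(z_0,d).
\end{aligned}$$

Let uv be a good edge and s ∈ {u,v}. By the first two identities, the matrix (X(z_{s,a},z_{s,a′})) with a, a′ ∈ 𝓛_s has diagonal entries at least 1/(4q²) − θ/2, and off-diagonal entries at most θ/2 in absolute value. It is strictly diagonally dominant, hence nonsingular. Since X has rank at most k′, it follows that |𝓛_s| ≤ k′.

By the third identity, |X(z₀,d)| ≤ θ/2 for each vector d in the tests of type 4. The first such vector gives Σ_c μ_v(c) ≥ 1 − 3θ/2 ≥ 1/2, so some label c has μ_v(c) ≥ 1/(2q). The vector d belonging to this c then gives

$$\sum_{a:\,\pi_{uv}(a)=c}\mu_u(a)\ge\frac1{4q}.$$

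Hence some a ∈ 𝓛_u has π_{uv}(a) = c ∈ 𝓛_v.

Label each vertex with a uniformly random element of its list, or arbitrarily if the list is empty. Each good edge is satisfied with probability at least 1/k′². The value of the instance is thus at least 1/(2k′²), which proves (b). □

The coordinates can be rounded to polynomially many bits. Indeed, moving every training point by at most ζ changes J(w) by at most ζ‖w‖, and only rules with ‖w‖ ≤ √(2C) have objective at most 1.

**Is the Square Root Necessary?** We use two published results.

- ETH implies that satisfiability of 3-CNF formulas with s clauses cannot be decided in time 2^{o(s)} [17].
- For every constant γ > 0 there is a constant q with the following property [18]. Such formulas reduce in polynomial time to Label Cover with q labels and s^{1+o(1)} edges, where the value is 1 if the formula is satisfiable and less than γ otherwise.

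The following theorem shows that the dependence on ε and the dependence on C in Theorem 1 are each optimal.

**Theorem 3.** *Assume ETH and fix δ > 0. The following hold for the Gaussian kernel, even for data in the ball of radius √2.*

*(a) Fix k′ ≥ 2 and C ≥ 40. No algorithm running in time poly(n,N)·exp((1/ε)^{1/2−δ}) always returns w ∈ S_{k′} with J(w) ≤ OPT₂ + ε.*

*(b) Fix k′ ≥ 3. There is a constant ε > 0 such that no algorithm running in time poly(n,N)·exp(C^{1/2−δ}) always returns w ∈ S_{k′} with J(w) ≤ OPT₃ + ε.*

*Proof.* We may assume δ < 1/2. Apply [18] with γ = 1/(2k′²), take disjoint copies if m is too small, and build the training set of Theorem 2. In (a), use the given C. In (b), use C = m², which makes ε = (κ/(240q))² a constant.

On a satisfiable formula, the algorithm returns a rule with J(w) ≤ J₀ + 3ε. On an unsatisfiable formula, every rule in S_{k′} has J(w) ≥ J₀ + 4ε. Evaluating J(w) therefore decides the formula. By (11), C/ε = O(m²) ≤ s^{2+o(1)}. The total time is exp(s^{1−2δ+o(1)}), contradicting ETH. □

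Since OPT_k is nonincreasing in k, part (a) applies to the task of Theorem 1 for every k ≥ 2, and part (b) for every k ≥ 3.

**Can a Larger Basis Restore Polynomial Time?** Here we use the PCP theorem with parallel repetition [19, 20]. There is a constant c > 0 such that, for every l, formulas with s clauses reduce in time s^{O(l)} to Label Cover with 2^{O(l)} labels. The value is 1 for satisfiable formulas and at most 2^{−cl} otherwise.

**Theorem 4.** *Fix C ≥ 40 and 0 < δ < 1. Unless every problem in NP can be solved in quasi-polynomial time, no algorithm for the Gaussian kernel running in time poly(n,N,1/ε) always returns a rule w with at most 2^{(log(1/ε))^{1−δ}} basis vectors and J(w) ≤ OPT₂ + ε.*

*Proof.* Take l = ⌈(log s)^{1/δ}⌉ and k′ = ⌈2^{cl/3}⌉, so that 2^{−cl} < 1/(2k′²) for large s. After taking disjoint copies, the training set of Theorem 2 has n, N and 1/ε all at most s^{O(l)}. Then log(1/ε) = O(l^{1+δ}), so (log(1/ε))^{1−δ} = o(l). For large s, the returned rule therefore lies in S_{k′}. As in Theorem 3, its objective decides the formula, now in time s^{O(l)}. □

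Theorems 3 and 4 extend to randomized algorithms under the randomized forms of their assumptions. By [1, Theorem 1], CPSP with any polynomial-time preimage routine runs in time polynomial in n, N, k_max and C/ε. Under the assumption of Theorem 4, no such routine can turn [1, Theorem 2] into a guarantee of precision ε against the best two basis vectors while k_max ≤ 2^{(log(1/ε))^{1−δ}}.

## 7 Conclusions

For a constant number k of general basis vectors, the Gaussian SVM objective can be minimized globally to precision ε in time exp(Õ(√(C/ε))) times a polynomial. For k ≥ 2 and C ≥ 40, the exponent 1/2 is optimal under ETH, and no constant enlargement of the basis lowers it.

The lower bounds do not cover k = 1, and they concern the objective value, not classification error. It also remains open how many basis vectors a polynomial-time method needs in order to compete with the best two. For fixed C ≥ 40, the answer lies between the conditional bound of Theorem 4 and the Õ(1/ε) achieved by stochastic subgradient descent.
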